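# The Exact Price of Lock-up Periods in Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the lock-up bandit problem of Komiyama, Sato and Nakagawa (2013), the arm can be changed only between periods of prescribed lengths. Their regret bound $O(\log T+L_{\max})$ is known to have the optimal order when the longest period $L_{\max}$ is logarithmic in the horizon $T$. We determine the optimal regret, including its leading constant, for a broad class of schedules in which a single period may fill most of the horizon. It is the value of a covering problem with deadlines, up to an arbitrarily small perturbation of the demands, and one algorithm attains it on all instances. This gives necessary and sufficient conditions for logarithmic regret and for the Lai–Robbins bound. For example, with $K$ arms, periods that grow geometrically with ratio $\beta$ cost nothing to first order if and only if $\beta\le K/(K-1)$. We also measure the value of knowing the schedule. Over all finite schedules with $T\ge K^{50}$, the optimal competitive ratio of a forecaster without advance notice is $\Theta(K^{3/2}\sqrt{\log T})$.

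**Keywords:** Multi-armed bandits, Lock-up periods, Asymptotic optimality, Competitive analysis

## 1. Introduction

A forecaster in a stochastic bandit problem chooses repeatedly among $K$ arms with unknown reward distributions. The cost of this ignorance is known exactly. Each suboptimal arm $i$ must be sampled about $(\log T)/D_i$ times, where $D_i$ is an information number, and that many samples suffice (Lai and Robbins, 1985; Burnetas and Katehakis, 1996; Honda and Takemura, 2010).

This theory assumes that samples can be bought one at a time. Often they come in indivisible lots, each available at only one moment.

**Example 1 (Renewed contracts)** A website displays one advertisement per contract, and each contract lasts twice as long as the previous one. There are only about $\log_2T$ decisions, and the last governs half of the traffic. How much does the site lose compared with one that can switch at every visit?

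**Example 2 (Unannounced cohorts)** A trial gives one treatment to each cohort. The total enrollment is fixed, but the size of a cohort is learned on its arrival. How much would it help to know all the sizes beforehand?

Komiyama et al. (2013) introduced lock-up periods to model such restrictions. They bounded the regret of a converted UCB algorithm by $O(\log T+L_{\max})$, which is linear in Example 1. Their BaR meta-algorithm reserves a chosen number of the longest periods for exploitation. Their work leaves open which periods should be used for exploration, and what regret a given schedule really forces.

**Structure of this paper:** Section 2 gives the model and discusses related works. The results follow in three parts.

(1) In Section 3, we identify the optimal regret with the value of a deterministic covering problem. The lower bound holds for every schedule. The upper bound holds for *tame* schedules, which need not be monotone and may grow doubly exponentially.

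(2) In Section 4, we characterize the tame schedules that allow logarithmic regret and those that allow the Lai–Robbins bound. In Example 1, the restriction is free with two arms and is not free with three. We also show that tameness cannot be dropped.

(3) In Section 5, we answer the question of Example 2 for arbitrary finite schedules, up to a universal constant.

Section 6 concludes. Full proofs are in the Appendix.

## 2. Lock-up bandit with a general schedule

An instance $\nu=(\nu_1,\dots,\nu_K)$, $K\ge2$, consists of distributions on $[0,1]$ with means $\mu_i$. Let $i^*$ be a best arm, $\mu_*$ its mean, and $\Delta_i=\mu_*-\mu_i$.

A *schedule* is a sequence of positive integers $L_1,L_2,\dots$. Period $n$ has $L_n$ rounds and ends at round $S_n=L_1+\dots+L_n$. We put $L_0=S_0=0$. In the game with horizon $T$, the period $N$ that contains round $T$ is cut short, so that $S_N=T$.

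Except in Section 5, the forecaster knows $L_1,\dots,L_N$ from the start. It chooses an arm $I_n$ for period $n$, possibly at random, and observes $L_n$ independent rewards from that arm. With $T_i(t)$ the number of pulls of arm $i$ in the first $t$ rounds, the regret is
$$\mathbf R[T]=\sum_i\Delta_iT_i(T)=\sum_{n\le N}L_n\Delta_{I_n}.$$

### 2.1. Notation

In Sections 3 and 4, the number of arms and the infinite schedule are fixed and $T\to\infty$. There, an instance is required to have a unique best arm and $\mu_*<1$. Define
$$\mathcal K(F,m)=\inf\{\mathrm{KL}(F,G): G\text{ is a law on }[0,1]\text{ with mean}>m\},\qquad D_i=\mathcal K(\nu_i,\mu_*).$$
Then $0<D_i<\infty$ for $i\ne i^*$. Without lock-ups, the optimal regret is asymptotic to
$$\mathrm{LR}_T(\nu)=\sum_{i\ne i^*}\frac{\Delta_i}{D_i}\log T,$$
which we call the Lai–Robbins bound.

A *policy* specifies a strategy for every horizon. It is *efficient* if $\mathbb E_\nu\mathbf R[T]\le(\log T)^{O(1)}$ on every instance, where the exponent may depend on the instance.

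For a set $H$ of periods, $|H|$ denotes its total length. An *allocation* is a sequence $a\in\{1,\dots,K\}^N$. The load of arm $i$ before period $n$ is $Q_i^a(n)=\sum_{m<n:\,a_m=i}L_m$. Throughout,
$$\lambda=\log T,\qquad v=(\log\log T)^2.$$
Thus $e^v$ eventually exceeds every power of $\lambda$, while every power of $v$ is $o(\lambda)$.

### 2.2. Period ordering

A period is useful for exploration if the forecaster can follow up on an inconclusive result. The next condition says that a follow-up is available at polynomial cost.

**Definition 1 (Tame schedule)** *A schedule is tame if there is $b\ge1$ with the following property. For every $n\ge0$ and every $y\ge\max(2,L_n)$, some set $H$ of periods after period $n$ has $y\le|H|\le y^b$ and ends by round $y^b(S_n+1)$.*

Two large families are tame.

(a) Schedules with $L_{n+1}\le(2L_n)^{b'}$ for some $b'$ and all $n\ge1$. The lengths may fall arbitrarily. For $H$, take consecutive periods until their total reaches $y$.

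(b) Schedules in which, for some constants $\alpha,C>0$ and all large $t$, the periods of length at most $C$ inside $[t,Ct]$ total at least $t^\alpha$. The other periods are arbitrary. For $H$, use these short periods with $t$ of order $\max(S_n+1,y^{1/\alpha})$.

### 2.3. Related works

The closest work is Komiyama et al. (2013). Their lower bound is the one inherited from the unrestricted problem. Their analysis of BaR uses a simple-regret bound whose parameter range depends on the unknown gaps. Committing bandits (Bui et al., 2011) include the case of free rounds followed by one long period. We know of no earlier result on the optimal leading constant under general lock-ups, or on the value of knowing them in advance.

In batched bandits (Perchet et al., 2016; Gao et al., 2019), a batch can be divided among the arms. Qiao and Wu (2026) study batches imposed by an adversary. Under a switching budget (Simchi-Levi and Xu, 2019), the forecaster chooses when to switch. The covering problem below arises because a lock-up period can be neither divided nor moved. Hira et al. (2026) consider lock-ups that end according to the observed rewards.

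Our algorithm estimates the instance, follows an optimal plan, and falls back to a safe method if a test fails. This design is due to earlier work, such as Lattimore and Szepesvári (2017) and Jin et al. (2021). The test statistic is that of Honda and Takemura (2010). Our lower bound adapts the change of measure of Lai and Robbins (1985).

Section 4 uses a version of Kakeya's (1914) condition for subset sums to fill an interval. The ratio $K/(K-1)$ also appears as the threshold at which an overlapping Sierpiński simplex has no holes (Broomhead et al., 2004).

Section 5 combines list scheduling (Graham, 1966) with elimination (Even-Dar et al., 2006). Its lower bound borrows the device of small jobs followed by large ones from online machine covering (Azar and Epstein, 1998). Information sums with their largest terms removed, which we use there, also occur in heteroscedastic linear bandits (Zhao et al., 2026).

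## 3. From regret minimization to covering

### 3.1. The covering value

Before committing to a period that ends at round $t$, the forecaster needs about $(\log t)/D_i$ samples of each suboptimal arm $i$. These demands must be met with whole periods.

**Definition 2 (Covering value)** *For $\theta>0$, let $C_T(\nu,\theta)$ be the minimum of $\sum_nL_n\Delta_{a_n}$ over allocations $a$ such that*
$$D_i\,Q_i^a(n)\ge\theta\log S_n\qquad\text{for all }i\ne i^*\text{ and all }n\le N\text{ with }S_n\ge e^v.\tag{1}$$
*The value is $\infty$ if there is no such allocation.*

The constraint at $n=N$ gives $C_T(\nu,\theta)\ge\theta\,\mathrm{LR}_T(\nu)$. The order of the periods enters through the deadlines in (1).

**Theorem 3 (Lower bound)** *For every schedule, every efficient policy, every instance and every $\theta\in(0,1)$,*
$$\mathbb E_\nu\mathbf R[T]\ge(1-o(1))\,C_T(\nu,\theta).$$

**Proof sketch:** Stop at the first violated deadline and change the measure so that the undersampled arm becomes the best. This shows that, with probability tending to one, the realized allocation satisfies all of (1) at once.

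### 3.2. The Cover-and-Check algorithm

In Algorithm 1, $\hat\nu_i$ and $\hat\mu_i$ are the current empirical law and mean of arm $i$. Let $n_0$ be the last period ending by round $e^v$. A *checkpoint* is a period $n$ with $n_0\le n<N$ and $L_n\le e^v$. Write $n^+$ for the next checkpoint, or for $N$ if there is none.

**Algorithm 1 Cover-and-Check (CaC)**

**Require:** $K$ and $L_1,\dots,L_N$.

1. **Pilot.** Serve the arms in turn, each for consecutive periods until it has at least $v^5$ samples. Fix an empirically best arm $g$. Record $\hat\Delta_i=\hat\mu_g-\hat\mu_i$ and $\hat D_i=\mathcal K(\hat\nu_i,\hat\mu_g)$.
2. **Cover.** Consider the allocations that agree with the pilot, give at most $e^v$ rounds in total to arms other than $g$, and satisfy
$$\hat D_i\,Q_i^a(n)\ge(1+v^{-1/4})\log S_n\qquad(i\ne g,\ S_n\ge e^v).$$
Choose one that minimizes $\sum_nL_n\hat\Delta_{a_n}$. If there is none, go to Step 4.
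3. **Check.** Follow this allocation. At the end of each checkpoint $n$, go to Step 4 unless
$$T_g(S_n)\ge\lambda^2\quad\text{and}\quad T_i(S_n)\,\mathcal K(\hat\nu_i,\hat\mu_g)\ge\log S_{n^+}+v^2\ \text{ for all }i\ne g.\tag{2}$$
4. **Repair.** While some arm has fewer than $\lambda^2$ samples, give each period of length at most $e^{v^2}$ to the first such arm, and each longer period to $g$. Then commit to an empirically best arm.

**Theorem 4 (Upper bound)** *For every tame schedule, every instance and every $\theta>1$, CaC satisfies*
$$\mathbb E_\nu\mathbf R[T]\le(1+o(1))\,C_T(\nu,\theta).$$
*Moreover $C_T(\nu,\theta)\le(\log T)^{O(1)}$, so CaC is efficient.*

**Proof sketch:** A pigeonhole argument shows that the pilot can be inserted into an optimal cover at negligible cost. If the estimates are accurate, every test passes. If $g$ is wrong, each passed test commits the forecaster only until the next point at which a repair is cheap. The probability of passing is too small for that commitment to matter.

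Theorems 3 and 4 differ only in the side from which $\theta$ approaches 1. We keep this distinction because the value of an integer covering problem can jump. For growing schedules, the deadlines disappear and $\theta$ merely rescales $\log T$. Define
$$B(\nu,x)=\min\Big\{\sum_{i\ne i^*}\Delta_i|H_i| : H_i\text{ disjoint sets of periods},\ |H_i|\ge x/D_i\Big\}.$$

**Corollary 5 (Growing schedules)** *Suppose the schedule is tame and $S_n\le(2L_n)^{O(1)}$. The second condition holds whenever the lengths strictly increase. For every $\varepsilon\in(0,1)$, the expected regret of CaC is at most*
$$(1+o(1))\,B(\nu,(1+\varepsilon)\log T).$$
*Every policy with expected regret $T^{o(1)}$ on all instances has expected regret at least*
$$(1-o(1))\,B(\nu,(1-\varepsilon)\log T).$$

## 4. When lock-up periods are free

Let $M(x,t)$ be the total length of the periods that have length at most $x$ and end by round $t$. The *supply function* of the schedule is
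$$\phi(A)=\liminf_{t\to\infty}\frac{M(A\log t,\,t)}{\log t}\in[0,\infty],\qquad A>0.$$

**Theorem 6 (Exact criteria)** *For a tame schedule, the following hold.*

*(i) Some policy has expected regret $O(\log T)$ on every instance if and only if $\sup_A\phi(A)=\infty$.*

*(ii) Some policy has expected regret $(1+o(1))\mathrm{LR}_T(\nu)$ on every instance if and only if*
$$\phi(A)\ge(K-1)A\qquad\text{for all }A>0.$$

*In each case CaC is such a policy. Both conditions remain necessary for schedules that are not tame.*

**Proof sketch:** Suppose $K-1$ arms each need $A\log T$ samples and none may be oversampled. Then periods of length at most $A\log T$ must supply all these samples. Conversely, if this supply exists at every scale, a greedy assignment fits any vector of demands. A small reserve meets the early deadlines.

Geometric lengths with ratio $\beta$ have $\phi(A)=A/(\beta-1)$. Family (b) of Section 2.2 has $\phi\equiv\infty$. Theorem 6 and Corollary 5 give the following table.

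| Schedule | Order of $\log T+L_{\max}$ | Optimal regret |
|---|---|---|
| Family (b) | up to $T$ | Lai–Robbins |
| $L_n=\lceil n^\alpha\rceil$, $\alpha>0$ | $T^{\alpha/(\alpha+1)}$ | Lai–Robbins |
| $L_n=\lceil\beta^n\rceil$, $1<\beta\le\frac K{K-1}$ | $T$ | Lai–Robbins |
| $L_n=\lceil\beta^n\rceil$, $\beta>\frac K{K-1}$ | $T$ | $\Theta(\log T)$, but not Lai–Robbins on all instances |
| $L_n=2^{2^n}$ | $T$ | order oscillates between $(\log T)^{2^{K-2}}$ and $(\log T)^{2^{K-1}}$ |

In the last row, a cover needs $K-1$ distinct periods of length at least a constant times $\log T$. The shortest such period has length between the orders $\log T$ and $\log^2T$.

Without tameness, an adequate supply can arrive in an order that makes it unusable.

**Proposition 7 (Tameness cannot be dropped)** *For $K=2$, there is a schedule with $\phi(A)\ge A$ for all $A$ on which no policy has expected regret $O(\log T)$ on every instance.*

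## 5. How much advance notice is worth

We now allow every finite schedule $L$ of total length $T$, and every instance on $[0,1]$. Let $R^*(L)=\inf_\pi\sup_\nu\mathbb E\mathbf R[T]$ be the minimax regret when $L$ is known.

A *short-notice* policy knows $K$ and $T$, but learns $L_n$ only at the start of period $n$. The optimal competitive ratio is
$$\rho(K,T)=\inf_{\pi\text{ short-notice}}\ \max_L\ \frac{\sup_\nu\mathbb E_{\nu,\pi,L}\mathbf R[T]}{R^*(L)}.$$

**Theorem 8 (Price of short notice)** *There are universal constants $c_1,c_2>0$ such that*
$$c_1K^{3/2}\sqrt{\log T}\le\rho(K,T)\le c_2K^{3/2}\sqrt{\log T}.$$
*The lower bound holds for $T\ge K^{50}$. The upper bound holds for $T\ge K$. It is attained by Algorithm 2, which does not use even the current period's length to choose its arm.*

**Algorithm 2 Random calendar**

1. Match the arms to $K$ slots by a uniformly random permutation. Give an arm with $s$ samples the confidence interval $\hat\mu_i\pm r(s)$, where $r(s)=\sqrt{2\lambda/s}$ and $r(0)=\infty$.
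2. Before each period, permanently eliminate every arm whose upper bound is below the largest lower bound.
3. Book the period to the slot with the fewest booked rounds, breaking ties by slot number. Slots of eliminated arms still take part.
4. Play that slot's arm if it is not eliminated. Otherwise, play an arm with the largest lower bound.

**Proof sketch:** For the upper bound, each arm contributes at most a constant times $\sqrt{K\log T}\,R^*(L)$. For the lower bound, the threat of a huge period forces the forecaster to spread the short periods over all arms. The same threat later forces it to retest an apparently inferior arm in a long period. A forecaster who knows that no huge period is coming can avoid both steps.

## 6. Conclusion and future works

For tame schedules, the Lai–Robbins formula is replaced by a covering problem with deadlines. Lock-ups are free exactly when every scale has enough short periods for $K-1$ arms, however long the longest period is. Over arbitrary schedules, advance notice is worth a factor of order $K^{3/2}\sqrt{\log T}$ in the worst case.

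We have not determined the optimal regret for schedules that are not tame, or at the jumps of the covering value. The parameters of CaC were chosen for the asymptotic proof, and a practical version would need different tuning. The exponent 50 in Theorem 8 has not been optimized.

## Appendix: Proofs

### Tools

Let $\hat\nu_{i,s}$ and $\hat\mu_{i,s}$ be the empirical law and mean of the first $s$ rewards of arm $i$. Let $\|\cdot\|$ be the supremum distance between distribution functions. We use four published facts.

**(F1)** For $0<m<1$, $\ \mathcal K(F,m)=\max_{0\le u\le1}\mathbb E_F\log\big(1-u+u\frac{1-X}{1-m}\big)$ (Honda and Takemura, 2010; Garivier et al., 2022).

**(F2)** If $0<\mu_i<1$ and $x\ge0$, then $\mathbb P(s\,\mathcal K(\hat\nu_{i,s},\mu_i)\ge x)\le e(2s+1)e^{-x}$ (Garivier et al., 2022).

**(F3)** $\mathbb P(\|\hat\nu_{i,s}-\nu_i\|>\eta)\le2e^{-2s\eta^2}$ (Massart, 1990).

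**(F4)** Without lock-ups, the minimax regret is $O(\sqrt{KT})$ (Audibert and Bubeck, 2009).

Restricting (F1) to $u\le1-\gamma$ lowers the maximum by at most $-\log(1-\gamma)$. To see this, replace $u$ by $(1-\gamma)u$. On the restricted range, the derivatives of the integrand are bounded in absolute value by $1/(\gamma(1-m))$ in $X$ and by $1/(1-m)$ in $m$. Taking $\gamma=\sqrt\eta$ shows that, for fixed $m\in(0,1)$ and $\eta\to0$,
$$\|F'-F\|\le\eta,\ |m'-m|\le\eta\quad\Longrightarrow\quad|\mathcal K(F',m')-\mathcal K(F,m)|=O(\sqrt\eta).\tag{3}$$

### Proof of Theorem 3

Fix $i\ne i^*$. Choose a law $\nu_i'$ with mean $\mu_*+\delta>\mu_*$ and $d=\mathrm{KL}(\nu_i,\nu_i')<D_i/\theta$. Its mean is below 1 because $d$ is finite. Let $\nu'$ be the instance with $\nu_i$ replaced by $\nu_i'$. Fix $\theta'$ with $\theta d/D_i<\theta'<1$.

Let $\Lambda_s$ be the log-likelihood ratio of $\nu_i$ to $\nu_i'$ on the first $s$ rewards of arm $i$. By the strong law, with $\mathbb P_\nu$-probability tending to one,
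$$\Lambda_s\le\theta'u\qquad\text{for all }u\ge v\text{ and all }s\le\theta u/D_i.\tag{4}$$
By efficiency and Markov's inequality, also $T_i(T)\le e^v/2$ with probability tending to one.

Let $\tau$ be the first $n\le N$ with $S_n\ge e^v$ for which
$$D_iT_i(S_{n-1})<\theta\log S_n,\qquad\Lambda_{T_i(S_{n-1})}\le\theta'\log S_n,\qquad T_i(S_n)\le S_n/2,$$
with $\tau=\infty$ if there is none. The event $\{\tau=n\}$ is determined by $I_n$ and the history before period $n$. Hence
$$\mathbb P_\nu(\tau=n)\le S_n^{\theta'}\,\mathbb P_{\nu'}(\tau=n).$$
On this event, the regret under $\nu'$ is at least $\delta S_n/2$. Therefore
$$\mathbb P_\nu(\tau\le N)\le e^{-(1-\theta')v}\sum_nS_n\mathbb P_{\nu'}(\tau=n)\le\frac2\delta\,e^{-(1-\theta')v}\,\mathbb E_{\nu'}\mathbf R[T]\to0.$$

If (4) holds, $T_i(T)\le e^v/2$ and $\tau=\infty$, then arm $i$ satisfies all its constraints in (1). A union bound over the arms shows that $(I_1,\dots,I_N)$ satisfies (1) with probability $1-o(1)$. In that case $\mathbf R[T]\ge C_T(\nu,\theta)$. ∎

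### Proofs of Theorem 4 and Corollary 5

In this subsection the schedule is tame and $T$ is large. Constants may depend on $b,K,\nu,\theta$.

**Lemma 9** *There is $c\ge1$ with the following property. For all $n\ge0$ and $y\ge\max(2,L_n)$, there are sets $H_1,\dots,H_K$ of periods after $n$, each entirely after the previous one, with $y\le|H_k|\le y^c$. All of them end by round $y^c(S_n+1)$.*

**Proof** Apply Definition 1 with $y,y^b,\dots,y^{b^{K-1}}$ in turn, each time starting from the last period of the previous set. Each application multiplies the end time plus one by at most $2y^{b^K}$. ∎

When the arms are filled one at a time to at most $y$ samples, each $H_k$ completes at least one unfinished arm. This has two consequences. First, the pilot, which is deterministic, ends with a period $m_0$ such that $S_{m_0}\le v^{5c}$. Second, take $y=e^v$ and note that $e^{cv}\le e^{v^2}$. If Step 4 starts after a period $n$ with $L_n\le e^v$, then its loop, or the game, ends by round
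$$e^{cv}(S_n+1).\tag{5}$$

**Lemma 10** *We have $C_T(\nu,\theta)\le\lambda^{O(1)}$. Some allocation agrees with the pilot, satisfies (1) with $\theta(1-1/v)$ in place of $\theta$, and costs at most $C_T(\nu,\theta)+v^{O(1)}$.*

**Proof** Apply Lemma 9 with $n=0$ and $y=\lambda^2$. Give $H_i$ to arm $i$ and all other periods to $i^*$. The sets end by round $\lambda^{2c}<e^v$, so (1) holds. This proves the first claim.

Let $a$ be optimal for $C_T(\nu,\theta)$. Let $n_1$ be the first period with $S_{n_1}\ge e^v$, and put $q_i=Q_i^a(n_1)$. Define $y_1=v^{6c}$ and $y_{j+1}=y_j^{c+2}$. One of the $K$ intervals $(y_j,y_{j+1})$, $1\le j\le K$, contains none of the $K-1$ numbers $q_i$, $i\ne i^*$. Fix such a $j$.

Lemma 9, applied at $m_0$ with $y=y_j$, gives sets $H_1,\dots,H_K$. Their last period $m$ satisfies
$$S_m\le y_j^{c+1}\le y_{j+1}/v=v^{O(1)}.$$
In particular $m<n_1$. Change $a$ on the periods up to $m$ as follows: run the pilot, give $H_i$ to arm $i$, and give the rest to $i^*$. The cost rises by at most $S_m$.

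An arm with $q_i\le y_j$ loses at most $q_i$ rounds and gains at least $y_j$. An arm with $q_i\ge y_{j+1}$ loses at most $S_m\le q_i/v$. So every load in (1) keeps at least a fraction $1-1/v$ of its value. ∎

**Proof of Theorem 4** Let $\mathcal G$ be the event that $\|\hat\nu_{i,s}-\nu_i\|\le1/v$ for all $i$ and all $s\ge v^5$. By (F3),
$$\mathbb P(\mathcal G^c)=O(v^2e^{-2v^3}).\tag{6}$$

*Regret on $\mathcal G$.* From the end of the pilot on, all empirical means are accurate to within $1/v$. Hence $g=i^*$ and $\hat\Delta_i=(1+o(1))\Delta_i$. By (3), both $\hat D_i$ and every later value of $\mathcal K(\hat\nu_i,\hat\mu_g)$ equal $(1+O(v^{-1/2}))D_i$.

Since $\theta>1$, the allocation of Lemma 10 is admissible in Step 2. Also $C_T(\nu,\theta)\ge\mathrm{LR}_T(\nu)$ dominates every power of $v$. The chosen allocation therefore has true cost at most $(1+o(1))C_T(\nu,\theta)$. It remains to show that every test passes.

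Tameness gives $e^v<S_{n_0+1}\le(S_{n_0}+1)^{b+1}$. Thus $S_{n_0}$ exceeds every power of $\lambda$. Only $\lambda^{O(1)}$ rounds go to suboptimal arms, so $T_g(S_{n_0})\ge\lambda^2$.

Let $n$ be a checkpoint. The periods strictly between $n$ and $n^+$ are longer than $e^v$, so they go to $g$. For $i\ne g$, we thus have $T_i(S_n)=Q_i^a(n^+)$. Put $x=\hat D_iT_i(S_n)$. Step 2 gives $x\ge(1+v^{-1/4})\log S_{n^+}$, and the pilot gives $x\ge v^5D_i/2$. The statistic in (2) is at least
$$(1-O(v^{-1/2}))\,x\ \ge\ \frac{x}{1+v^{-1/4}}+\frac{v^{-1/4}x}{2}\ \ge\ \log S_{n^+}+v^2.$$

*Regret on $\mathcal G^c$.* Let $\mathcal G'$ be the event that $|\hat\mu_{i,s}-\mu_i|<\frac12\min_{k\ne i^*}\Delta_k$ for all $i$ and all $s\ge\lambda^2$. Hoeffding's inequality gives $T\,\mathbb P((\mathcal G')^c)\to0$, so we may work on $\mathcal G'$. There, the final commitment in Step 4 is correct.

Consider the pilot, the rounds of Step 3 on arms other than $g$, and the rounds that Step 4 uses to fill arms. Together they number at most
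$$v^{5c}+e^v+K(\lambda^2+e^{v^2}).$$
By (6), they contribute $o(1)$.

The remaining rounds are played on $g$ and matter only if $g\ne i^*$. If no test is passed, (5) bounds their number by $e^{cv}(e^v+1)$, which again contributes $o(1)$.

Otherwise, let $n$ be the last checkpoint passed. Either $n^+=N$, or Step 4 starts after $n^+$. In both cases there are at most $2e^{cv}S_{n^+}$ such rounds. At checkpoint $n$ we have $T_{i^*}(S_n)\le e^v$. We also have $\hat\mu_g<\mu_*$, by $\mathcal G'$ and $T_g(S_n)\ge\lambda^2$. Since $\mathcal K(F,m)$ is nondecreasing in $m$, test (2) for arm $i^*$ gives
$$S_{n^+}\le e^{-v^2}\min(Z,Te^{v^2}),\qquad Z=\max_{1\le s\le e^v}\exp\big(s\,\mathcal K(\hat\nu_{i^*,s},\mu_*)\big).$$
By (F2), $\mathbb P(Z\ge z)\le9e^{2v}/z$ for $z\ge1$. Integrating this tail bounds the expected contribution by
$$2e^{cv-v^2}\big(1+9e^{2v}(\lambda+v^2)\big)=o(1).\qquad∎$$

**Proof of Corollary 5** By Lemma 9, $B(\nu,\theta\lambda)\le\lambda^{O(1)}$. So an optimal cover uses only periods of length $\lambda^{O(1)}$. By assumption these end by round $\lambda^{O(1)}<e^v$, and the cover meets all of (1). Hence $C_T(\nu,\theta)\le B(\nu,\theta\lambda)$, and Theorem 4 applies with $\theta=1+\varepsilon$.

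The proof of Theorem 3 uses only that $v\to\infty$ and that the expected regrets are $e^{o(v)}$. Run it with $\lambda$ in place of $v$ and $\theta=1-\varepsilon$. It yields the constraint at $n=N$ with probability $1-o(1)$, and this gives the lower bound. ∎

### Proof of Theorem 6

**Necessity.** Take $K-1$ identical suboptimal Bernoulli arms. Their common information number $D$ can be given any positive value. The policies in (i) and (ii) are efficient, so Theorem 3 applies.

In case (i), $C_T(\nu,1/2)=O(\lambda)$. An optimal allocation then gives a suboptimal arm between $\lambda/(2D)$ and $A\lambda$ rounds before period $N$, for some constant $A$. Hence $\phi(A)\ge1/(2D)$. Let $D\to0$.

In case (ii), fix $A>0$ and $\theta\in(0,1)$, and choose $D=(1+K(1-\theta))/A$. In an optimal allocation for $C_T(\nu,\theta)$, each suboptimal load before period $N$ is at least $\theta\lambda/D$. These loads sum to at most $(K-1+o(1))\lambda/D$. Each is therefore at most
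$$\big(1+(K-2)(1-\theta)+o(1)\big)\lambda/D\le A\lambda.$$
All the periods involved are counted in $M(A\lambda,T)$. Thus $\phi(A)\ge(K-1)\theta/D$. Let $\theta\to1$.

For sufficiency we need two combinatorial lemmas.

**Lemma 11 (Reserve)** *Suppose $\sup_A\phi(A)=\infty$. For each $h>0$ there are $\Gamma$ and $u_0$ with the following property. For every $U\ge u_0$, periods of total length at most $\Gamma U$, all ending by round $e^U$, can be assigned to the arms so that, for every $u\in[u_0,U]$, each arm has at least $hu$ rounds in periods ending by round $e^u$.*

**Proof** Choose $A_1\le\dots\le A_{2K+1}$ successively with
$$\phi(A_k)>2h+\sum_{k'<k}(2h+A_{k'}).$$
For each large $u$, we can pick $2K+1$ disjoint groups of periods ending by round $e^u$, one group after another. Group $k$ consists of periods of length at most $A_ku$ and has total length in $[2hu,(2h+A_k)u]$.

Process $u=u_0,2u_0,4u_0,\dots$ up to $U$. While some arm has fewer than $2hu$ rounds, give it an unassigned period from the groups for $u$.

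To see that one exists, give period $n$ the weight $\min(L_n,2hu)$. The groups weigh at least $(2K+1)2hu$. The periods of any one arm, apart from the last assigned, total less than $2hu$. So all assigned periods together weigh at most $4Khu$.

At the end each arm has at most $(2h+A_{2K+1})U$ rounds. For general $u$, use the largest processed value not exceeding $u$. ∎

**Lemma 12 (Filling)** *Let $d_1,\dots,d_k,z\ge0$. Suppose that, in a finite collection of periods, those of length at most $x$ total at least $kx-z$ for every $x\in[0,\max_id_i]$. Then the collection contains disjoint sets $H_i$ with $d_i-z\le|H_i|\le d_i$.*

**Proof** Scan the periods by decreasing length. Give each to an arm whose residual demand is at least its length, and skip it if there is no such arm. Let $x$ be the largest residual demand at the last skip, or at the start if nothing is skipped. Every period of length at most $x$ is scanned after this moment, and so is assigned. The total residual demand thus falls from at most $kx$ to at most $z$. ∎

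**Sufficiency.** Use Lemma 11 with $h=4/\min_{i\ne i^*}D_i$, and give unassigned periods to $i^*$. Taking $u=\frac12\log S_n$ shows that the reserve satisfies (1) with $\theta=2$ whenever $e^v\le S_n\le e^{2U}$. With $U=\lambda/2$ we get $C_T(\nu,2)=O(\lambda)$. Theorem 4 gives (i).

For (ii), fix $\theta\in(1,2]$ and $\varepsilon\in(0,1/2)$. Take the reserve with $U=\varepsilon\lambda$. It meets the deadlines up to $T^{2\varepsilon}$ and uses at most $\Gamma\varepsilon\lambda$ rounds, where $\Gamma$ does not depend on $\varepsilon$.

By hypothesis, for each fixed $s\ge0$,
$$M(s\lambda,T^\varepsilon)\ge(K-1)s\lambda-o(\lambda).$$
By monotonicity in $s$, this holds uniformly for bounded $s$. So Lemma 12 applies to the unreserved periods ending by round $T^\varepsilon$, with
$$k=K-1,\qquad z=(\Gamma+1)\varepsilon\lambda,\qquad d_i=\theta\lambda/D_i+z.$$
The resulting sets meet all later deadlines. Hence $C_T(\nu,\theta)\le\theta\,\mathrm{LR}_T(\nu)+Kz$. Apply Theorem 4, and let $\varepsilon\to0$ and $\theta\to1$. The matching lower bound follows from Theorem 3. ∎

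### Proof of Proposition 7

Let $x_k=2^{4^k}$ for $k\ge0$. Block $k$ lists the powers of two in $(x_k,x_k^4]$ in decreasing order. It is followed by a *giant* period of length $2^{x_k^2}=x_{4^k}$. Concatenate these blocks and giants. Below, $k$ is large and $x=x_k$.

Block $k$ ends by round $O(2^{\sqrt x})$. So if $A\log t\in(x,x^4]$, every power of two from 4 up to $A\log t$ has occurred by round $t$. This gives $\phi(A)\ge A$.

Let $T$ be the end of the $k$th giant, so that $\lambda$ is of order $x^2$. Each period before block $k$ has length at most $x$ or at least $x^4$. Those of the first kind total at most $4x$.

Let arm 1 be Bernoulli$(1/2)$ and arm 2 be Bernoulli$(q)$. Suppose the expected regret is $O(\lambda)$ for $q=1/4$. Let $E$ be the event that, before the final giant, arm 2 receives no period longer than $A\lambda$. For a large constant $A$, Markov's inequality gives $\mathbb P_{1/4}(E)\ge1/2$.

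Because block $k$ is decreasing, $E$ is settled while arm 2 has at most $4x$ samples. Therefore
$$\mathbb P_{1/2}(E)\ge\tfrac12(2/3)^{4x}=T^{-o(1)}.$$

On $E$, arm 2 has at most $4x+2A\lambda\le3A\lambda$ samples before the final giant. For a small fixed $\varepsilon$, the likelihood ratios of $q=1/2\pm\varepsilon$ to $q=1/2$ are then at least $(1-2\varepsilon)^{3A\lambda}\ge T^{-1/4}$. The arm chosen for the giant is wrong for one of the two signs. The two expected regrets thus sum to at least $T^{3/4-o(1)}$ along these horizons. ∎

### Proof of Theorem 8

All constants here are universal. Let $J_k(n)$ be the sum of $L_1,\dots,L_{n-1}$ after deleting the $k$ longest, or all of them if there are fewer than $k$. We read $j/0$ as $\infty$.

**Lemma 13** *For every $n\le N$ and $1\le j\le K$,*
$$R^*(L)\ge\frac{j}{320K}\,S_n\min\Big(1,\sqrt{j/J_{K-j}(n)}\Big).$$

**Proof** Write $J=J_{K-j}(n)$ and $\delta=\frac1{20}\min(1,\sqrt{j/J})$. Fix a policy with worst-case expected regret $R$. Under $\mathbb P_0$, all arms are Bernoulli$(1/2)$.

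Code the rewards as $\pm1$. Let $X_i$ be the sum of the coded rewards of arm $i$ in the undeleted periods before $n$. Then $\mathbb E_0\sum_iX_i^2=J$, so $\sum_iX_i^2\le2J$ with probability at least $1/2$.

Let $E_i$ be the event that arm $i$ receives no deleted period and $X_i^2+T_i(S_{n-1})\le6J/j$. At least $j$ arms receive no deleted period, and their loads total at most $J$. Hence, when $\sum_iX_i^2\le2J$, at least $j/2$ of the events $E_i$ occur. It follows that $\sum_i\mathbb P_0(E_i)\ge j/4$.

Change the mean of arm $i$ to $1/2+\delta$ or $1/2-\delta$. On $E_i$, both likelihood ratios up to the choice of $I_n$ are at least
$$\exp\big(-2\delta|X_i|-4\delta^2T_i(S_{n-1})\big)\ge1/2.$$
The two regrets up to round $S_n$ are $\delta(S_n-T_i(S_n))$ and $\delta T_i(S_n)$. Both are determined once $I_n$ is chosen. Thus $2R\ge\frac12\delta S_n\mathbb P_0(E_i)$. Sum over $i$. ∎

**Upper bound.** With probability at least $1-2KT^{-3}$, all confidence intervals are valid. The complement contributes regret at most $1$, and $1\le2R^*(L)$ because the first arm is chosen without information. Assume from now on that the intervals are valid.

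The best arm is never eliminated. An arm that is not eliminated has at least as many samples as its slot has booked rounds. Let $s_i$ be the number of rounds booked to the slot of arm $i$ before the current period.

If a suboptimal arm $i$ is played as booked, then $\Delta_i\le2r(s_i)+2r(s_{i^*})$. If it is played as a substitute, then $\Delta_i\le2r(s_{i^*})$. In both cases
$$\min(s_i,s_{i^*})\le m:=32\lambda/\Delta_i^2.\tag{7}$$

Call a slot *light* if it has at most $m$ booked rounds. Let $u_n$ be the number of light slots before period $n$. This number is deterministic and nonincreasing in $n$. Since the matching is uniform, (7) has probability at most $2u_n/K$ in period $n$.

Let $n_j$ be the last period with $u_{n_j}\ge j$. Before that period, every booking went to a light slot. Deleting the last booking of each slot that is not light leaves at most $Km$ rounds. So $J_{K-j}(n_j)\le Km$. As $m\ge1$, Lemma 13 gives
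$$S_{n_j}\le320\,(K/j)^{3/2}\sqrt m\,R^*(L).$$
The expected contribution of arm $i$ is therefore at most
$$\frac{2\Delta_i}K\sum_nL_nu_n=\frac{2\Delta_i}K\sum_{j=1}^KS_{n_j}=O\big(\sqrt{K\lambda}\big)R^*(L).$$
Summing over the arms proves the upper bound.

**Lower bound.** Since $\rho\ge1$ and $K\le T^{1/50}$, we may assume that $T$ exceeds any universal constant. Put
$$\ell_1=\lceil T^{1/6}\rceil,\qquad\ell_2=\lceil T^{1/2}\rceil,\qquad\ell_3=\lceil T^{3/4}\rceil.$$
Block I has $K$ periods of length $\ell_1$. Block II has $K-2$ periods of length $\ell_2$. Block III has two periods of length $\ell_3$. Consider three schedules of total length $T$:

- $L^1$ is block I followed by one period.
- $L^2$ is blocks I, II and III followed by one period.
- $L^3$ is blocks I, II and III followed by periods of length one.

The last periods of $L^1$ and $L^2$ are longer than $T/2$.

*Step 1: regret with notice.* If $k$ arms have at least $s$ samples each, the empirically best is within $k/\sqrt s$ of the best of them in expectation. Exploring each arm once, in block I or in blocks II–III, gives
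$$R^*(L^1)=O(KT^{11/12}),\qquad R^*(L^2)=O(KT^{3/4}).$$

For $L^3$ with $K\ge3$, choose three arms at random. Give each $\lfloor K/3\rfloor$ periods of block I, and discard the two with the lower empirical means. Arm $i^*$ is among the three with probability $3/K$. So discarding lowers the best available mean by $O(K^{-1}(K\ell_1)^{-1/2})$ in expectation.

Test the remaining $K-2$ arms in block II, play the empirically best of them in block III, and then use (F4) on all arms. This gives
$$R^*(L^3)=O\Big(K\ell_2+\frac{K\ell_3}{\sqrt{\ell_2}}+\frac{\ell_3}{K^{3/2}\sqrt{\ell_1}}+\sqrt{KT}\Big)=O(K^{-3/2}T^{2/3}).\tag{8}$$
For $K=2$, comparing the two arms in block I gives the same bound.

Now fix a short-notice policy with competitive ratio $\varrho$. We may assume $\varrho\le K^{3/2}\sqrt\lambda$. Let $\delta=\frac1{40}\sqrt{\lambda/\ell_1}$. Let $\nu$ have arm 1 Bernoulli$(1/2+\delta)$ and all other arms Bernoulli$(1/2)$. The policy has the same law on any common initial segment of the three schedules.

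*Step 2: block I must be spread over all arms.* Let $F_i$ be the event that arm $i$ is not played in block I. On $L^1$, replace arm $i$ by the constant 0 or by the constant 1. On $F_i$, the policy cannot detect either change before the last period. Its last arm has gap at least $1/4$ in one of the two instances. Hence $\mathbb P_\nu(F_i)\,T/8\le2\varrho R^*(L^1)$, and
$$\sum_i\mathbb P_\nu(F_i)=O\big(K^{7/2}\sqrt\lambda\,T^{-1/12}\big)=o(1).$$

*Step 3: every suboptimal arm must be retested.* For $i\ne1$, let $E_i$ be the event that arm $i$ is played exactly once in block I and never in blocks II–III. On $L^2$, let $E_i'\subseteq E_i$ be the event that the last arm also differs from $i$. Let $\nu^i$ be $\nu$ with arm $i$ changed to Bernoulli$(1/2+2\delta)$.

Both $\mathbb P_\nu(E_i\setminus E_i')$ and $\mathbb P_{\nu^i}(E_i')$ are at most
$$p:=\frac{2\varrho R^*(L^2)}{\delta T}=O(K^{5/2}T^{-1/6}).$$
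On $E_i'$, the likelihood ratio of $\nu$ to $\nu^i$ is that of the first $\ell_1$ rewards of arm $i$. Its second moment under $\nu^i$ is $(1-16\delta^2)^{-\ell_1}\le T^{1/50}$. By the Cauchy–Schwarz inequality,
$$\sum_{i\ne1}\mathbb P_\nu(E_i)\le Kp+K\sqrt{p\,T^{1/50}}=o(1).$$

*Step 4: the cost on $L^3$.* With probability $1-o(1)$, none of the events $F_i$ or $E_i$ occurs. Then each arm is played exactly once in block I, and all $K-1$ suboptimal arms are played in blocks II–III. Block II has only $K-2$ periods, so a suboptimal arm is played in block III.

The expected regret on $L^3$ is therefore at least $\delta\ell_3/2$, which is of order $\sqrt\lambda\,T^{2/3}$. Dividing by (8) gives $\varrho\ge c_1K^{3/2}\sqrt\lambda$. ∎
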